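# Sampling from Decomposable Models at a Temperature Independent of Component Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Many probabilistic submodular models are sums of components, each of which involves a large number of elements. Known general conditions for rapid mixing of the Gibbs sampler deteriorate with either the number or the size of these components. We show that neither dependence is necessary. Let $\omega$ be the largest total oscillation of the components that contain a single element, and let $\beta$ be the inverse temperature. For arbitrary components and an arbitrary modular term, the Gibbs sampler on $n$ elements has spectral gap at least $(1-\beta\omega)/n$ if $\beta\omega<1$, and mixes in $\mathcal O(n\log n)$ steps if $\beta\omega\le 1/40$. The first threshold is optimal within a factor of two, unless NP = RP. With both thresholds halved, analogous bounds hold for the exchange sampler under cardinality, partition and spanning tree constraints, and under any homogeneous strongly Rayleigh prior. These results cover models in which correlations do not decay.

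## 1 Introduction

Submodular functions express coverage and diversity, and supermodular functions express cooperation. Using them for probabilistic inference requires sampling from $p(S)\propto\exp(\beta F(S))$. In applications, $F$ is usually a sum of many simple components, such as one for each customer, topic or image region. A single component may involve a large part of the ground set.

Gotovos, Hassani and Krause [1] gave two guarantees for the Gibbs sampler on such models. The first is exponential in a global distance to modularity, $\zeta_F$, which typically grows with the number of components. The second limits the total influence of each element, which typically grows with the size of the components. This second limitation is shared by the classical high-temperature condition of Dobrushin [2, Proposition 8.8]. For components $F_\ell$ on sets $V_\ell$, that condition reads

$$\beta\max_{v}\sum_{\ell:\,v\in V_\ell}(|V_\ell|-1)\operatorname{osc}(F_\ell)<2,\qquad \operatorname{osc}:=\max-\min. \tag{1}$$

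In this paper we show that, for rapid mixing, the factor $|V_\ell|-1$ can be replaced by an absolute constant. This needs no assumption on the form of the components. For submodular and supermodular components, it means that distance to modularity has to be small only around each element.

As in [1], we give one condition for polynomial-time mixing and a stronger one for fast mixing. Both follow from a general perturbation principle, which also applies under combinatorial constraints and to lattice spin systems.

## 2 Problem Setup

Let $V=[n]$. We consider set functions

$$F(S)=m(S)+\sum_{\ell\in[L]}F_\ell(S\cap V_\ell),$$

where $m$ is modular, and the sets $V_\ell\subseteq V$ and real functions $F_\ell$ are arbitrary. The *load* of this decomposition is

$$\omega:=\max_{v\in V}\sum_{\ell:\,v\in V_\ell}\operatorname{osc}(F_\ell).$$

Only the analysis uses the decomposition, so we may choose the most favorable one. Our distributions have the form

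$$p(S)\propto\pi_0(S)\exp(\beta F(S)),\qquad \beta\ge0 .$$

In the *unconstrained* case, $\pi_0$ is uniform on $2^V$. In the *constrained* case, $\pi_0$ is supported on sets of one size $k\geq 1$ and is *strongly Rayleigh*. This means that $\sum_S\pi_0(S)\prod_{v\in S}z_v\neq0$ whenever all $z_v$ have positive imaginary part. Examples are $k$-determinantal point processes and the uniform distributions on $k$-subsets, on bases of a partition matroid, and on spanning trees [3].

**Local distance to modularity** Following [1], define

$$\zeta_G:=\max_{A,B}|G(A)+G(B)-G(A\cup B)-G(A\cap B)|.$$

If each $F_\ell$ is submodular or supermodular, we can arrange that

$$\omega\le\zeta^{\rm loc}:=\max_{v\in V}\sum_{\ell:\,v\in V_\ell}\zeta_{F_\ell}. \tag{2}$$

Indeed, a submodular $F_\ell$ has a modular lower bound that is tight at $\varnothing$ and $V_\ell$, given by its marginal gains along any ordering. Move this bound into $m$. The remainder $G$ satisfies $0\le G(A)\le G(A)+G(V_\ell\setminus A)\le\zeta_{F_\ell}$. For supermodular components, reverse signs.

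**Marginal inference** Conditioning on $C\subseteq S\subseteq D$ does not increase the load and preserves the strong Rayleigh property. Our results therefore apply to all such conditional distributions.

## 3 Sampling and Mixing Times

We identify sets with binary vectors $x$, and write $x_B$ for the restriction to $B$ and $x_\ell$ for $x_{V_\ell}$. A *pinning* of a distribution $\rho$ is a conditional distribution $\rho(\cdot\mid x_U=y)$, where $U$ may be empty. For $g\ge0$, let

$$\operatorname{Ent}_\rho g:=\mathbb E_\rho[g\log g]-\mathbb E_\rho g\log\mathbb E_\rho g .$$

If $\nu\propto g\rho$, this equals $(\mathbb E_\rho g)\,\mathrm{KL}(\nu\|\rho)$.

**The samplers** Each sampler discards part of the current state $S$, keeps the rest $T$, and redraws the state from its conditional distribution given $T$.

- The *Gibbs sampler*, for the unconstrained case, keeps $T=(v,S\setminus\{v\})$ for a uniform $v\in V$. Here we set $N=n$.
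- The *exchange sampler*, for the constrained case, keeps $T=S\setminus\{u\}$ for a uniform $u\in S$. Here we set $N=k$.

For a state drawn from $\rho$, define

$$\mathcal E_\rho(\varphi):=\mathbb E\operatorname{Var}_\rho(\varphi\mid T),\qquad \mathcal D_\rho(g):=\mathbb E\operatorname{Ent}_\rho(g\mid T).$$

The spectral gap of the sampler is the infimum of $\mathcal E_p(\varphi)/\operatorname{Var}_p\varphi$. Additional conditioning reduces variance and entropy on average. Hence both functionals are concave in $\rho$.

It is known that

$$\operatorname{Ent}_\rho g\le N\,\mathcal D_\rho(g),\qquad\operatorname{Var}_\rho\varphi\le N\,\mathcal E_\rho(\varphi) \tag{3}$$

in two cases. One is the Gibbs sampler with a product distribution $\rho$, by tensorization. The other is the exchange sampler with a strongly Rayleigh distribution $\rho$ on $k$-sets [4].

**Mixing times** For $0<\epsilon<1/2$, let $t_{\rm mix}(\epsilon)$ be the number of steps needed to come within total variation distance $\epsilon$ of $p$ from the worst starting state. Let $p_{\min}$ be the smallest positive value of $p$. We assume that $p$ is not a point mass.

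## 4 Theoretical Results

Absorb the modular term into $\pi\propto\pi_0e^{\beta m}$, which is again a product or strongly Rayleigh distribution. Put $h_\ell=\beta(F_\ell-\min F_\ell)$ and $w_\ell=\beta\operatorname{osc}(F_\ell)$, and drop components with $w_\ell=0$. Then

$$p\propto\pi\exp\Big(\sum_\ell h_\ell(x_\ell)\Big),\qquad 0\le h_\ell\le w_\ell,\qquad \sum_{\ell:\,v\in V_\ell}w_\ell\le c\ \text{ for all }v, \tag{4}$$

with $c=\beta\omega$. We may assume $c>0$. Propositions 1 and 2 below hold for any model of the form (4), with variables in arbitrary finite sets.

A *packing* is a finite family of nonempty sets $B_j\subseteq V$ with weights $a_j\ge0$ such that $\sum_{j:\,v\in B_j}a_j\le1$ for all $v$. For example, $(V_\ell,w_\ell/c)_\ell$ is a packing. We call $\pi$ *$K$-subadditive* if every pinning $\rho$ of $\pi$ satisfies

$$\sum_j a_j\operatorname{Ent}_\rho\big(\mathbb E_\rho[g\mid x_{B_j}]\big)\le K\operatorname{Ent}_\rho g \tag{5}$$

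for all packings and all $g\ge0$. Taking $g=1+\delta\varphi$ and letting $\delta\to0$ gives the same inequality for variances.

**Lemma 1.** *Product distributions are $1$-subadditive. Strongly Rayleigh distributions on $k$-sets are $2$-subadditive.*

The first statement is a form of Shearer's inequality. From now on, $\pi$ is $K$-subadditive and $\kappa:=Kc$. All lemmas are proved in the appendices.

### 4.1 Polynomial-time mixing

**Theorem 1.** *In the unconstrained case, if $\beta\omega<1$, the Gibbs sampler has spectral gap at least $(1-\beta\omega)/n$, and*

$$t_{\rm mix}(\epsilon)=\mathcal O\left(\frac{n\,(n+\log(1/\epsilon))}{1-\beta\omega}\right),$$

*with an absolute implied constant. In the constrained case, if $\beta\omega<1/2$, the exchange sampler has spectral gap at least $(1-2\beta\omega)/k$, and*

$$t_{\rm mix}(\epsilon)\le\left\lceil\frac{k}{1-2\beta\omega}\log\frac1{\epsilon p_{\min}}\right\rceil .$$

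Neither condition involves $L$, the sizes $|V_\ell|$, or the modular term. By (2), $\zeta^{\rm loc}$ can replace $\omega$ when the components are submodular or supermodular.

**Revealing components** Our proof uses a localization scheme in the sense of [5]. Draw $X$ from a distribution $\rho$. Give each component a clock that rings at rate $\lambda_{\ell,t}(X_\ell)$ at time $t$. When it rings, we observe $\ell$ and $X_\ell$. The bounded nonnegative functions $\lambda_{\ell,t}$ may depend on earlier observations. Let $\rho_t$ be the posterior of $X$ at time $t$, so that $\rho=\mathbb E\rho_t$. Write $\eta(z):=z\log z-z+1$.

**Lemma 2.** *The posterior is*

$$\rho_t(x)\propto\rho(x)\,\mathbb 1\{x\text{ agrees with the observations}\}\exp\Big(-\sum_\ell\int_0^t\lambda_{\ell,s}(x_\ell)\,ds\Big).$$

*For any $\varphi$, any $g>0$, and almost every $t$,*

$$-\frac{d}{dt}\mathbb E\operatorname{Var}_{\rho_t}\varphi=\mathbb E\sum_\ell\mathbb E_{\rho_t}\Big[\lambda_{\ell,t}\big(\mathbb E_{\rho_t}[\varphi\mid x_\ell]-\mathbb E_{\rho_t}\varphi\big)^2\Big],$$

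$$-\frac{d}{dt}\mathbb E\operatorname{Ent}_{\rho_t}g=\mathbb E\Big[(\mathbb E_{\rho_t}g)\sum_\ell\mathbb E_{\rho_t}\big[\lambda_{\ell,t}\,\eta(z_{\ell,t})\big]\Big],\qquad z_{\ell,t}:=\frac{\mathbb E_{\rho_t}[g\mid x_\ell]}{\mathbb E_{\rho_t}g}.$$

With rates $h_\ell$, the process removes all interactions from $p$ by time $1$ and leaves a pinning of $\pi$. The variance lost along the way is controlled by a subadditivity constant of the intermediate distributions. The key point is that this constant is in turn controlled by the variance lost, provided that we track it for all packings at once.

**Proposition 1.** *Let $p$ be as in (4), with $\kappa<1$.*

*(a) There is a random pinning $\pi^O$ of $\pi$ such that $p=\mathbb E\pi^O$ and, for all $\varphi$,*

$$(1-\kappa)\operatorname{Var}_p\varphi\le\mathbb E\operatorname{Var}_{\pi^O}\varphi .$$

*(b) For every packing and all functions $f_j$ of $x_{B_j}$,*

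$$\operatorname{Var}_p\Big(\sum_ja_jf_j\Big)\le\frac K{1-\kappa}\sum_ja_j\operatorname{Var}_pf_j .$$

*Proof.* For a fixed distribution $\rho$, packing and constant $M$, the following statements are equivalent:

$$\sum_ja_j\operatorname{Var}_\rho\big(\mathbb E_\rho[\varphi\mid x_{B_j}]\big)\le M\operatorname{Var}_\rho\varphi\quad\text{for all }\varphi, \tag{6}$$

$$\operatorname{Var}_\rho\Big(\sum_ja_jf_j\Big)\le M\sum_ja_j\operatorname{Var}_\rho f_j\quad\text{for all }f_j=f_j(x_{B_j}). \tag{7}$$

To see this, restrict to functions of mean zero and give tuples the inner product $\sum_ja_j\mathbb E_\rho[f_jf'_j]$. The maps $\varphi\mapsto(\mathbb E_\rho[\varphi\mid x_{B_j}])_j$ and $(f_j)_j\mapsto\sum_ja_jf_j$ are adjoint, so they have the same norm.

For $s\in[0,1]$, let $p^{(s)}\propto\pi\exp(s\sum_\ell h_\ell)$. Let $M(s)$ be the least $M$ for which (6) holds for all packings and all pinnings of $p^{(s)}$. We have $M(0)\le K$, and $M(s)\le n$ because $\sum_ja_j\le n$. Changing $s$ by $\delta$ changes each variance in (7) by a factor of at most $\exp(|\delta|\sum_\ell w_\ell)$, so $M$ is continuous. Set

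$$G(s):=\exp\Big(c\int_0^sM(u)\,du\Big).$$

Let $\rho$ be a pinning of $p^{(s)}$. Run the revealing process with rates $h_\ell$ until time $s$. By Lemma 2, $\rho_t$ is a pinning of $p^{(s-t)}$. Using $h_\ell\le w_\ell$ and applying (6) to the packing $(V_\ell,w_\ell/c)_\ell$, we get

$$-\frac d{dt}\mathbb E\operatorname{Var}_{\rho_t}\varphi\le c\,M(s-t)\,\mathbb E\operatorname{Var}_{\rho_t}\varphi .$$

Integration gives

$$\operatorname{Var}_\rho\varphi\le G(s)\,\mathbb E\operatorname{Var}_{\rho_s}\varphi . \tag{8}$$

Now take $\varphi=\sum_ja_jf_j$ for an arbitrary packing. Since $\rho_s$ is a pinning of $\pi$, it satisfies (7) with constant $K$. Therefore

$$\operatorname{Var}_\rho\varphi\le KG(s)\sum_ja_j\,\mathbb E\operatorname{Var}_{\rho_s}f_j\le KG(s)\sum_ja_j\operatorname{Var}_\rho f_j .$$

This shows that $M(s)\le KG(s)$. Hence $G'=cMG\le\kappa G^2$. Since $G(0)=1$, we obtain $G(1)\le1/(1-\kappa)$. Part (a) is (8) with $s=1$ and $\rho=p$. Part (b) is the bound $M(1)\le KG(1)$. $\square$

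**Proof of Theorem 1** Every pinning of $\pi$ satisfies (3). Proposition 1 and the concavity of $\mathcal E$ give

$$(1-\kappa)\operatorname{Var}_p\varphi\le N\,\mathbb E\,\mathcal E_{\pi^O}(\varphi)\le N\,\mathcal E_p(\varphi).$$

By Lemma 1, we may take $\kappa=\beta\omega$ in the unconstrained case and $\kappa=2\beta\omega$ in the constrained case. This proves the gap bounds. Appendix A converts them into mixing times. $\square$

### 4.2 Fast mixing

At a smaller constant load, the Gibbs sampler mixes as fast as it does for independent variables, up to a constant factor.

**Theorem 2.** *In the unconstrained case, if $\beta\omega\le1/40$, then*

$$t_{\rm mix}(\epsilon)=\mathcal O\big(n\log(n/\epsilon)\big),$$

*with an absolute implied constant. In the constrained case, if $\beta\omega\le1/80$, then*

$$t_{\rm mix}(\epsilon)\le\left\lceil8k\log\frac{\log(1/p_{\min})}{2\epsilon^2}\right\rceil .$$

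*In both cases, $\operatorname{Ent}_pg\le8N\,\mathcal D_p(g)$ for all $g\ge0$.*

The theorem follows from an entropy version of Proposition 1(a).

**Proposition 2.** *Let $p$ be as in (4), with $\kappa<1/35$. For every $g>0$, there is a random pinning $\pi^O$ of $\pi$ such that $p=\mathbb E\pi^O$ and*

$$(1-35\kappa)\operatorname{Ent}_pg\le\mathbb E\operatorname{Ent}_{\pi^O}g .$$

**Selective revealing** The duality argument above is specific to variance, and one observation of a large component can destroy a lot of entropy. We therefore turn off a clock on those values whose observation would be very informative about $g$. This leaves part of the interaction in place. Two lemmas show that the resulting error is small.

The first controls a truncated form of entropy. Define $\psi(z):=(z-1)\min\{z-1,1\}$ for $z\geq 0$.

**Lemma 3.** *Let $\kappa\le1/10$, and let $\rho$ be of the form (4) with a pinning of $\pi$ in place of $\pi$. For $\nu\ll\rho$, let $z_\ell$ be the density of the law of $x_\ell$ under $\nu$ relative to its law under $\rho$. Then*

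$$\sum_\ell w_\ell\,\mathbb E_\rho\psi(z_\ell)\le8\kappa\,\mathrm{KL}(\nu\|\rho).$$

The second removes any remaining interaction at an additive cost.

**Lemma 4.** *Let $\kappa\le1/10$, let $\pi'$ be a pinning of $\pi$, and let $\rho\propto\pi'e^\Psi$, where $\Psi=\sum_\ell\Psi_\ell(x_\ell)$ and $0\le\Psi_\ell\le w_\ell$. There is a random pinning $\pi^O$ of $\pi'$ such that $\rho=\mathbb E\pi^O$ and, for all $g>0$,*

$$\operatorname{Ent}_\rho g\le e^{3\kappa}\big(\mathbb E\operatorname{Ent}_{\pi^O}g+2\,\mathbb E_\rho[g\Psi]\big).$$

**Proof of Proposition 2** Let $\chi(z)$ equal $1$ on $[0,2]$, $3-z$ on $[2,3]$, and $0$ on $[3,\infty)$. Then

$$\chi(z)\,\eta(z)\le\psi(z),\qquad z\,(1-\chi(z))\le\tfrac32\psi(z). \tag{9}$$

The first inequality uses $\eta(z)\le(z-1)^2$ on $[0,2]$ and $\eta(z)\le z-1$ on $[2,3]$. The second uses $z(z-2)\le\frac32(z-1)$ on $[2,3]$ and $z\le\frac32(z-1)$ on $[3,\infty)$.

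Run the revealing process from $p$ for one unit of time, with rates

$$\lambda_{\ell,t}=h_\ell\,\chi(z_{\ell,t}).$$

The rates are bounded, and between observations the posterior solves an ordinary differential equation with a locally Lipschitz right-hand side. The process is thus well defined. Write $p_t$ for its posterior and $D(t):=\mathbb E\operatorname{Ent}_{p_t}g$.

By Lemma 2, $p_t$ is a pinning of $\pi$ tilted by the components $h_\ell-\int_0^t\lambda_{\ell,s}\,ds$, which take values in $[0,w_\ell]$. Lemma 3 therefore applies with $\rho=p_t$ and $\nu\propto gp_t$. It gives

$$\mathbb E\Big[(\mathbb E_{p_t}g)\sum_\ell w_\ell\,\mathbb E_{p_t}\psi(z_{\ell,t})\Big]\le8\kappa D(t). \tag{10}$$

Lemma 2 and the first part of (9) now yield $0\le-D'(t)\le8\kappa D(t)$. Hence $D(1)\ge e^{-8\kappa}D(0)$.

At time $1$, the posterior is a pinning of $\pi$ tilted by

$$\Psi=\sum_\ell h_\ell\int_0^1\big(1-\chi(z_{\ell,t})\big)\,dt .$$

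The function $z_{\ell,t}$ is determined by the observations up to time $t$. Conditioning on those observations inside the integral gives

$$\mathbb E\,\mathbb E_{p_1}[g\Psi]=\mathbb E[g(X)\Psi(X)]=\int_0^1\mathbb E\Big[(\mathbb E_{p_t}g)\sum_\ell\mathbb E_{p_t}\big[h_\ell\,z_{\ell,t}\,(1-\chi(z_{\ell,t}))\big]\Big]dt .$$

By (10) and the second part of (9), this is at most $12\kappa D(0)$.

Finally, apply Lemma 4 to $p_1$ and average. This writes $p$ as a mixture of pinnings of $\pi$, with

$$\mathbb E\operatorname{Ent}_{\pi^O}g\ge e^{-3\kappa}D(1)-24\kappa D(0)\ge(e^{-11\kappa}-24\kappa)D(0)\ge(1-35\kappa)D(0).\qquad\square$$

**Proof of Theorem 2** In both cases $\kappa\le1/40$, so $1-35\kappa\ge1/8$. Proposition 2, inequality (3) and the concavity of $\mathcal D$ give $\operatorname{Ent}_pg\le8N\,\mathcal D_p(g)$ for $g>0$. Continuity extends this to $g\ge0$. Appendix B derives the mixing times. $\square$

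### 4.3 Limits

The thresholds of Theorem 1 are within a factor of two of the best possible for any algorithm. This follows from known hardness results.

**Proposition 3.** *Assume NP $\ne$ RP, and fix $c>2$. No algorithm samples within total variation distance $\epsilon$, in time polynomial in the input size and $1/\epsilon$, from all unconstrained models with submodular two-element components and $\beta\omega\le c$. Under a partition constraint, the same holds for every $c>1$.*

*Proof.* Let $F$ be the cut function of a graph of maximum degree $\Delta\ge3$, so that $\omega\le\Delta$. If $\beta>\log\frac\Delta{\Delta-2}$, the partition function has no FPRAS unless NP = RP [6, 7]. A sampler would give an FPRAS by deleting edges one at a time. Since $\Delta\log\frac\Delta{\Delta-2}\to2$, the first claim follows.

For the second claim, replace each vertex $v$ by a pair $\{v,\bar v\}$ from which exactly one element must be chosen. By Vizing's theorem, the edges split into $\Delta+1$ matchings. Place the components of half of the matchings on unbarred elements and the rest on barred elements. The distribution is unchanged, and the load is at most $(\Delta+2)/2$. $\square$

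**Correlations need not decay** Put spins $x_v\in\{\pm1\}$ on a complete $d$-ary tree with $d$ odd, and use the log-weight

$$\theta\sum_{v\text{ internal}}x_v\operatorname{sign}\Big(\sum_{u\text{ child of }v}x_u\Big).$$

Here $\beta\omega\le4\theta$. Pin all leaves to $+1$, and let $b_j$ be the mean of the root when the tree has height $j$. Then $b_{j+1}$ equals $\tanh\theta$ times the expected majority of $d$ independent spins of mean $b_j$. For any $\theta>0$ and large enough $d$, induction gives $b_j\ge\frac12\tanh\theta$ for all $j$. The boundary thus influences the root at every depth, even for values of $\theta$ covered by Theorem 2.

## 5 Examples

**Concave functions of counts** Let $F(S)=\sum_\ell\phi(|S\cap V_\ell|)$ with $0\le\phi\le\phi_{\max}$, and suppose each element lies in at most $d$ groups. The polynomial-time bound of [1] for concave $\phi$ contains the factor $\exp(\beta L\phi_{\max})$. For $\phi(x)=\min\{x,1\}$, their fast mixing condition forces $\beta=\mathcal O(1/\max_\ell|V_\ell|)$. Our load is at most $d\phi_{\max}$, whatever the number and size of the groups.

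**Facility location under a budget** Let $F(S)=\sum_\ell\max_{v\in S}u_{v,\ell}$ with $u_{v,\ell}\ge0$. Each term equals

$$\int_0^\infty\mathbb 1\big\{S\cap\{v:u_{v,\ell}>t\}\ne\varnothing\big\}\,dt .$$

This is a finite sum of components, and the resulting load is $\max_vF(\{v\})$. If $\beta\max_vF(\{v\})\le1/4$, the exchange sampler on $k$-subsets has spectral gap at least $1/(2k)$. The same is true with a $k$-determinantal prior.

**Lattice systems** Proposition 1 also has a consequence in infinite volume.

**Corollary 1.** *A translation-invariant potential $(\Phi_A)$ on $\mathbb Z^d$, with a finite spin set and $\sum_{A\ni0}\operatorname{osc}(\Phi_A)<1$, has exactly one translation-invariant Gibbs measure.*

*Proof.* Normalize so that $\min\Phi_A=0$. Fix a local function $f$. In a box $\Lambda$ with free boundary, add to the log-weight $t$ times the sum of all translates of $f$ supported in $\Lambda$. Let $P_\Lambda(t)$ be the log-partition function divided by $|\Lambda|$.

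For $t$ in a fixed neighborhood of $0$, the load stays bounded away from $1$. Proposition 1(b) then bounds $P_\Lambda''(t)$ uniformly in $\Lambda$. The limiting pressure $P(t)$ is therefore differentiable at $0$.

For absolutely summable potentials, translation-invariant Gibbs measures exist, and the mean of $f$ under any of them is a subgradient of $P$ at $0$ [2, Chapters 15–16]. All such measures thus agree on every local function. $\square$

The corollary does not exclude Gibbs measures that are not translation invariant.

## 6 Further Related Work

Propositions 1 and 2 are local versions of the perturbation principle of Holley and Stroock [8], which pays exponentially for the total oscillation of a perturbation.

Rebeschini and Karbasi [9] prove fast mixing from bounds on the row sums of the discrete Hessian. Anari et al. [10] obtain rapid mixing from its operator norm. Both quantities grow linearly with the size of a coverage or parity component. Barvinok [11] proves that the partition function has no zeros when the Lipschitz constants of the components at each variable sum to $\mathcal O(r^{-1/2})$, for components of size $r$ and a fixed external field. These conditions are incomparable with ours, and can be better for slowly varying components. For pairwise components, (1) also has a better constant than ours.

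Conditions that do not depend on component size were known for interactions of special forms, such as lattice gases written in $0/1$ monomials [12]. Li, Jegelka and Sra [13] studied constrained models using canonical paths and path coupling.

Several of our tools come from earlier work:

- The revealing process is a continuous-time relative of the Edwards–Sokal representation [14] and of edge-tilting field dynamics [15].
- Bounding a covariance through a quadratic differential inequality along a localization scheme is the trickle-down method of [16, 17].
- For product distributions, (7) is the variance drop lemma of Madiman and Barron [18].
- The proof of Lemma 1 follows the curvature method of Caputo, Münch and Salez [19, 20].

What we add is the closure of the trickle-down argument over all packings, which removes component size, and the selective revealing argument for entropy.

## 7 Conclusion

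We showed that a small constant load per element guarantees rapid mixing for decomposable models, regardless of the number, size and form of their components. The same principle applies under homogeneous strongly Rayleigh priors.

Three questions remain open. We have located the unconstrained computational threshold only between $1$ and $2$. We have not proved $\mathcal O(n\log n)$ mixing throughout $\beta\omega<1$. Finally, our constrained results do not cover arbitrary matroids, for which it would suffice to prove (5) with an absolute constant.

## A Polynomial-time Mixing Proofs

We use the following facts about a strongly Rayleigh distribution on $k$-sets.

- Its pinnings and modular tilts are strongly Rayleigh. Its support is the set of bases of a matroid, and is therefore connected by single exchanges [3].
- It has the *stochastic covering property* [21]. Let $y\subset y'\subseteq B$ with $|y'\setminus y|=1$, and suppose both are possible values of $S\cap B$. Then the laws of $S$ given $S\cap B=y$ and given $S\cap B=y'$ can be coupled so that the two sets differ by one exchange.

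**Proof of Lemma 1.** Both classes are closed under pinning, so it suffices to prove (5) for $\pi$ itself. Call two states in the support *adjacent* if they differ in one coordinate (product case, $K=1$) or by one exchange (strongly Rayleigh case, $K=2$). The resulting graph is connected.

*Step 1: a coupling.* Let $x,x'$ be adjacent, and let $I$ be the set of $K$ coordinates on which they differ. We claim that, for any $B$, the laws $\pi(\cdot\mid x_B)$ and $\pi(\cdot\mid x'_B)$ can be coupled within graph distance $|B\cap I|$.

This is immediate for products, and also when $B\cap I=\varnothing$. In the strongly Rayleigh case with $|B\cap I|=1$, it is the stochastic covering property.

Now let $I=\{u,v\}\subseteq B$, and condition on the common values on $B\setminus I$. If $(0,0)$ or $(1,1)$ is a possible value on $I$, compose two covering couplings through that value. Otherwise the value at $u$ determines the value at $v$, and the covering property for $B\setminus\{v\}$ applies directly.

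*Step 2: maximizers have full support.* Fix a packing and $K'>K$. Let $\nu$ maximize

$$J(\nu):=\sum_ja_j\,\mathrm{KL}(\nu_{B_j}\|\pi_{B_j})-K'\,\mathrm{KL}(\nu\|\pi)$$

over distributions on the support of $\pi$, where subscripts denote marginals.

Suppose that $\nu$ lacks full support. Then there are adjacent $x,x'$ with $\nu(x)>0=\nu(x')$. Move mass $\delta$ from $x$ to $x'$. Only marginals on sets that meet $I$ change, and these sets have total weight at most $K$. Thus $J$ increases by at least $(K'-K)\,\delta\log(1/\delta)-\mathcal O(\delta)$. This is positive for small $\delta$, a contradiction.

*Step 3: the maximizer is $\pi$.* With $g=\nu/\pi>0$, stationarity gives

$$K'\log g=\sum_ja_j\log\mathbb E_\pi[g\mid x_{B_j}]+\text{const}.$$

Let $\Gamma$ be the largest change of $\log g$ between adjacent states. By Step 1, the $j$th logarithm on the right changes by at most $|B_j\cap I|\,\Gamma$. Since $\sum_ja_j|B_j\cap I|\le K$, we get $K'\Gamma\le K\Gamma$. Hence $\Gamma=0$, so $\nu=\pi$ and $\max J=0$. Letting $K'\downarrow K$ proves (5). $\square$

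**Proof of Lemma 2.** Given $X=x$, the likelihood of an observed history is a product of three factors:

- the indicator that $x$ agrees with the history;
- the rates at the observed rings;
- $\exp(-\sum_\ell\int_0^t\lambda_{\ell,s}(x_\ell)\,ds)$.

The second factor is determined by the history. Bayes' rule gives the formula for $\rho_t$.

Let $b_t=\mathbb E_{\rho_t}\varphi$ and $b_{\ell,t}(y)=\mathbb E_{\rho_t}[\varphi\mid x_\ell=y]$. Given the history, $b_t$ jumps to $b_{\ell,t}(y)$ at rate $\lambda_{\ell,t}(y)\,\rho_t(x_\ell=y)$. Between jumps, the formula for $\rho_t$ gives

$$b_t'=-\sum_\ell\mathbb E_{\rho_t}\big[\lambda_{\ell,t}\,(b_{\ell,t}-b_t)\big].$$

For a smooth function $\Phi$, it follows that

$$\frac d{dt}\mathbb E\,\Phi(b_t)=\mathbb E\sum_\ell\mathbb E_{\rho_t}\Big[\lambda_{\ell,t}\big(\Phi(b_{\ell,t})-\Phi(b_t)-\Phi'(b_t)(b_{\ell,t}-b_t)\big)\Big].$$

The quantity $\mathbb E\,\mathbb E_{\rho_t}\Phi(\varphi)$ is constant in $t$. Taking $\Phi(b)=b^2$ gives the variance identity. Taking $\varphi=g$ and $\Phi(b)=b\log b$ gives the entropy identity. $\square$

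**Mixing times in Theorem 1.** Both samplers are reversible and positive semidefinite. With spectral gap $\gamma$ and initial law $\nu$, the total variation distance after $t$ steps is therefore at most

$$\tfrac12e^{-\gamma t}\sqrt{\max_x\nu(x)/p(x)} .$$

This gives the constrained bound.

In the unconstrained case we remove the dependence on $p_{\min}$ by a warm start, as in [22]. After $t_0=\lceil n\log(2n/\epsilon)\rceil$ steps, every coordinate has been selected with probability at least $1-\epsilon/2$. Condition on a selection sequence with this property.

The conditional log-odds of a coordinate, given all the others, vary over an interval of length at most $2c$. The largest and smallest conditional probabilities of any one value are thus within a factor $e^{2c}$.

By considering the last update of each coordinate, the probability of being at $x$ at time $t_0$ is at most the product of the largest conditional probabilities. By the chain rule, $p(x)$ is at least the product of the smallest. The conditional law $\nu$ at time $t_0$ therefore satisfies

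$$\nu(x)/p(x)\le e^{2cn}\quad\text{for all }x. \tag{11}$$

Since $c<1$, a further $\lceil\gamma^{-1}(n+\log(1/\epsilon))\rceil$ steps bring this law within $\epsilon/2$ of $p$. $\square$

## B Fast Mixing Proofs

We use the variational formula $\log\mathbb E_\rho e^Y=\max_\nu\{\mathbb E_\nu Y-\mathrm{KL}(\nu\|\rho)\}$.

**Proof of Lemma 3.** Define

$$f_\ell:=\min\{z_\ell-1,1\}\in[-1,1],\qquad Y:=\sum_\ell w_\ell f_\ell,\qquad Q:=\sum_\ell w_\ell f_\ell^2 .$$

The quantity to be bounded is

$$W:=\sum_\ell w_\ell\,\mathbb E_\rho\psi(z_\ell)=\mathbb E_\nu Y-\mathbb E_\rho Y,$$

and it satisfies $W\ge\mathbb E_\rho Q$.

For $0\le\theta\le\theta_0:=1/(5\kappa)$, consider the distribution proportional to $\rho e^{\theta Y}$, and mark its moments by the subscript $\theta$. Its $\ell$th component has oscillation at most $(1+2\theta)w_\ell$, and $(1+2\theta)\kappa\le1/2$. Proposition 1(b), applied with the packing $(V_\ell,w_\ell/c)_\ell$, gives

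$$\operatorname{Var}_\theta\Big(\sum_\ell w_\ell u_\ell\Big)\le2\kappa\sum_\ell w_\ell\,\mathbb E_\theta u_\ell^2$$

for any functions $u_\ell(x_\ell)$. In particular, both $\operatorname{Var}_\theta Y$ and $\operatorname{Var}_\theta Q$ are at most $2\kappa\,\mathbb E_\theta Q$. By Cauchy–Schwarz,

$$\frac d{d\theta}\mathbb E_\theta Q=\operatorname{Cov}_\theta(Q,Y)\le2\kappa\,\mathbb E_\theta Q .$$

Hence $\mathbb E_\theta Q\le e^{2/5}\,\mathbb E_\rho Q\le\frac32W$, and so $\operatorname{Var}_\theta Y\le3\kappa W$. Integrating twice gives

$$\log\mathbb E_\rho e^{\theta_0(Y-\mathbb E_\rho Y)}\le\tfrac32\kappa\theta_0^2W=\tfrac3{10}\theta_0W .$$

The variational formula yields $\theta_0W\le\mathrm{KL}(\nu\|\rho)+\frac3{10}\theta_0W$. Therefore $W\le\frac{50}7\kappa\,\mathrm{KL}(\nu\|\rho)$, which proves the lemma. $\square$

**Proof of Lemma 4.** By homogeneity, assume that $\mathbb E_\rho g=1$, and put $\nu=g\rho$.

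*Step 1: changing the reference distribution.* Subadditivity gives

$$\mathrm{KL}(\sigma\|\pi')\ge\sum_\ell\frac{w_\ell}\kappa\,\mathrm{KL}(\sigma_{V_\ell}\|\pi'_{V_\ell})$$

for every $\sigma$. Insert this into the variational formula and maximize each term separately. For every real $\theta$, we get

$$\log\mathbb E_{\pi'}e^{\theta\Psi}\le\sum_\ell\frac{w_\ell}\kappa\log\mathbb E_{\pi'}e^{\theta\kappa\Psi_\ell/w_\ell}\le\frac{e^{\theta\kappa}-1}\kappa\,\mathbb E_{\pi'}\Psi .$$

The last step uses $e^{au}\le1+(e^a-1)u$ for $u\in[0,1]$.

Taking $\theta=-1/\kappa$ and using the variational formula again gives

$$(1-e^{-1})\,\mathbb E_{\pi'}\Psi\le\mathbb E_\nu\Psi+\kappa\,\mathrm{KL}(\nu\|\pi').$$

Now take $\theta=1$. For $\kappa\le1/10$ we have $(e^\kappa-1)/\kappa\le2(1-e^{-1})$, so

$$\log\mathbb E_{\pi'}e^\Psi\le2\,\mathbb E_\nu\Psi+2\kappa\,\mathrm{KL}(\nu\|\pi').$$

Since $\mathrm{KL}(\nu\|\rho)=\mathrm{KL}(\nu\|\pi')-\mathbb E_\nu\Psi+\log\mathbb E_{\pi'}e^\Psi$, we conclude that

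$$\mathrm{KL}(\nu\|\rho)\le(1+2\kappa)\,\mathrm{KL}(\nu\|\pi')+\mathbb E_\nu\Psi . \tag{12}$$

*Step 2: the mixture.* Given $X$, draw independent Poisson variables $A_\ell$ and $R_\ell$ with means $\Psi_\ell(X_\ell)$ and $w_\ell-\Psi_\ell(X_\ell)$. Define

$$U:=\bigcup_{\ell:\,A_\ell>0}V_\ell,\qquad\bar U:=\bigcup_{\ell:\,A_\ell+R_\ell>0}V_\ell,\qquad O:=(A,X_U).$$

The likelihood of $A$ is proportional to $e^{-\Psi(x)}\prod_\ell\Psi_\ell(x_\ell)^{A_\ell}$. So if $X\sim\rho$, its posterior given $O$ is the pinning $\pi^O=\pi'(\cdot\mid x_U=X_U)$. This is the mixture in the statement.

For the rest of the proof, draw $X\sim\nu$ instead. Its posterior is $\nu^O\propto g\pi^O$, and the law of $O$ is reweighted by $\mathbb E_{\pi^O}g$. The term $\mathbb E\operatorname{Ent}_{\pi^O}g$ in the statement therefore equals

$$D^*:=\mathbb E\,\mathrm{KL}(\nu^O\|\pi^O).$$

*Step 3: observing $R$ is cheap.* Let $\nu^{O,R}$ be the posterior given both $O$ and $R$. In terms of conditional mutual information,

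$$\mathbb E\,\mathrm{KL}(\nu^{O,R}\|\pi^O)=D^*+I(X;R\mid O).$$

Bound the last term by comparing the law of $R$ given $(X,O)$ with independent Poisson variables of means $w_\ell$. Since $\eta(1-u)\le u$ on $[0,1]$,

$$I(X;R\mid O)\le\mathbb E_\nu\sum_\ell w_\ell\,\eta(1-\Psi_\ell/w_\ell)\le\mathbb E_\nu\Psi .$$

*Step 4: the enlarged set is independent of $X$.* The joint likelihood of $(A,R)$ is proportional to $\prod_\ell\Psi_\ell^{A_\ell}(w_\ell-\Psi_\ell)^{R_\ell}$, which depends only on $x_{\bar U}$. Hence $\nu^{O,R}(\cdot\mid X_{\bar U})=\nu(\cdot\mid X_{\bar U})$. Since $U\subseteq\bar U$, the chain rule for relative entropy gives

$$\mathbb E\,\mathrm{KL}(\nu^{O,R}\|\pi^O)\ge\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid X_{\bar U})\,\big\|\,\pi'(\cdot\mid X_{\bar U})\big).$$

The sums $A_\ell+R_\ell$ are independent Poisson variables with means $w_\ell$, and they are independent of $X$. The right-hand side is thus the average entropy of $\nu/\pi'$ that remains after running the revealing process from $\pi'$ for unit time with constant rates $w_\ell$.

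All posteriors of that process are pinnings of $\pi'$. By Lemma 2 and (5), the entropy decays at relative rate at most $\kappa$. Together with Step 3, this gives

$$D^*+\mathbb E_\nu\Psi\ge e^{-\kappa}\,\mathrm{KL}(\nu\|\pi').$$

Substituting into (12) and using $(1+2\kappa)e^\kappa\le e^{3\kappa}$ proves the lemma. $\square$

**Mixing times in Theorem 2.** One step of either sampler maps a density $g$ to $\mathbb E[\,\mathbb E[g\mid T]\mid X]$. By Jensen's inequality, the new entropy is at most

$$\operatorname{Ent}\big(\mathbb E[g\mid T]\big)=\operatorname{Ent}_pg-\mathcal D_p(g)\le\Big(1-\frac1{8N}\Big)\operatorname{Ent}_pg .$$

In the constrained case, the initial relative entropy is at most $\log(1/p_{\min})$, and Pinsker's inequality gives the stated bound.

In the unconstrained case, use the warm start of Appendix A. By (11), the relative entropy at time $t_0$ is at most $2cn\le n/2$. A further $\lceil8n\log(n/\epsilon^2)\rceil$ steps reduce it to $\epsilon^2/2$, and hence reduce the total variation distance to $\epsilon/2$. Adding the probability $\epsilon/2$ that the warm start fails completes the proof. $\square$
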